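\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\reg}{\mathrm{regret}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\pair}{\mathrm{pair}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\LC}{\mathrm{LC}}

\begin{document}

\title{The Optimal Surrogate Regret Bound for Bipartite Ranking\\ on a Given Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agarwal (2012) bounded the bipartite ranking regret by the square root of the regret under any strongly proper loss, and improved the exponent to $(1+\alpha)/(2+\alpha)$ under a low-noise assumption. We ask what the best bound is on one given distribution. We determine the smallest concave bound exactly, for every distribution and every continuous, regular, strictly proper loss. The worst scoring functions pool intervals of class probabilities and reverse the order within each pool. For a class of losses that includes the squared, spherical, logistic and exponential losses, we also give a noise condition that is necessary and sufficient for each exponent between $1/2$ and $1$. The condition is stated in terms of the canonical link, and it shows that two strongly proper losses can have different optimal exponents on the same distribution. Passing from the logistic or exponential loss to its pairwise version never changes the exponent. Finally, when the law of the class probability has no atoms, the condition for the logistic loss characterizes the power rates at which any algorithm can learn to rank in finite well-specified models with that law.
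\end{abstract}

%==================================================
\section{Introduction}
\label{sec:intro}

A common way to rank instances with binary labels is to estimate the class probability $\eta(x)$ under a proper loss and sort by the estimate. Agarwal \cite{Agarwal12} justified this practice quantitatively. For every strongly proper loss, the ranking regret is at most a constant times the square root of the surrogate regret. Under the noise assumption $\NA(\alpha)$ of Cl\'emen\c{c}on and Robbiano \cite{ClemenconRo11}, the exponent improves to $(1+\alpha)/(2+\alpha)$, which never exceeds $2/3$.

These exponents are the same for all strongly proper losses, and they depend on the distribution through the single number $\alpha$. They do not say which distributions admit a faster bound, or whether the choice of loss matters. In this paper we therefore fix both the distribution and the loss, and ask: \emph{how badly can a function with small surrogate regret rank?}

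In binary classification, the corresponding problem can be solved one instance at a time after introducing a Lagrange multiplier. In ranking this fails, because the damage done by moving one score depends on all the other scores. We show that the problem nevertheless has a simple solution. It is enough to consider functions that choose disjoint intervals of values of $\eta$, collapse each interval to its mean, and break the resulting ties in the wrong direction. This gives the smallest concave regret bound exactly (Theorem~\ref{thm:exact}).

We also identify the intervals that are worth collapsing. They are those whose probability is large compared with their length under the canonical link of the loss. This leads to a noise condition that is necessary and sufficient for each exponent (Theorem~\ref{thm:exponent}). For example, if $X$ is uniform on $[0,1]$ and $\eta(x)=\frac14+\frac12x^2$, the bound of \cite{Agarwal12} has exponent $3/5$, while the optimal exponent is $4/5$ for both the squared and the logistic loss. If instead $\eta(x)=\frac12x^2$, the optimal exponent is still $4/5$ for the squared loss, but the logistic loss admits a linear bound.

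The same condition governs the pairwise logistic and exponential losses (Theorem~\ref{thm:pairwise}). For the logistic loss it also has a meaning that involves no surrogate. If $\eta(X)$ has no atoms and the condition fails for an exponent $\theta$, then no algorithm can guarantee ranking regret $O(n^{-\theta})$ from $n$ examples, even when it is given two candidate distributions with this law of $\eta(X)$, one of which is correct (Theorem~\ref{thm:rates}).

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:related} reviews earlier bounds. Section~\ref{sec:crowding} introduces poolings and crowded intervals. Section~\ref{sec:bounds} gives the main results and examples. Section~\ref{sec:further} treats pairwise losses and learning rates, and Section~\ref{sec:concl} lists open questions.

%==================================================
\section{Formal Setup and Background}
\label{sec:setup}

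\subsection{Bipartite Ranking}

Let $(X,Y)$ have distribution $D$ on $\X\times\{\pm1\}$, with $\eta(x)=\P(Y=1\mid X=x)$ and $p=\P(Y=1)\in(0,1)$. Let $X'$ be an independent copy of $X$. Throughout, $\nu$ is the law of $\eta(X)$, all functions are measurable, and $0\cdot\infty=0$.

The ranking error of a scoring function $f$ is the probability that it scores a random positive instance below a random negative one, with ties counted as one half. The excess over the least possible error is $\reg_D^\rank[f]$. By a formula of \cite{Clemencon+08}, in the form stated in \cite{Agarwal12},
\begin{equation}
\label{eqn:A}
A_D[f]:=p(1-p)\,\reg_D^\rank[f]
=\E\Big[\big(\eta(X)-\eta(X')\big)_+\Big(\1\big(f(X)<f(X')\big)+\tfrac12\1\big(f(X)=f(X')\big)\Big)\Big].
\end{equation}
Charging ties in full gives
\[
\bar A_D[f]:=\E\Big[\big(\eta(X)-\eta(X')\big)_+\,\1\big(f(X)\le f(X')\big)\Big]\ \ge\ A_D[f].
\]

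\subsection{Proper Losses}

For a loss $c:\{\pm1\}\times[0,1]\to[0,\infty]$, write
\[
L(s,z)=s\,c(1,z)+(1-s)\,c(-1,z),\qquad H(s)=\inf_z L(s,z),\qquad R(s,z)=L(s,z)-H(s).
\]
The $c$-regret of $f:\X\to[0,1]$ is $\reg_D^c[f]=\E[R(\eta(X),f(X))]$. We make three standing assumptions.
\begin{itemize}
\item The loss is \emph{strictly proper}: $R(s,z)=0$ if and only if $z=s$.
\item It is \emph{regular}: it is finite except possibly for $c(1,0)$ and $c(-1,1)$.
\item The maps $c(\pm1,\cdot):[0,1]\to[0,\infty]$ are continuous.
\end{itemize}
A strictly increasing link does not affect the ranking, so all our results carry over to proper composite losses.

Under these assumptions $c(1,\cdot)$ is strictly decreasing and $c(-1,\cdot)$ is strictly increasing \cite{Schervish89}. Hence the \emph{canonical link} \cite{Buja+05,ReidWi10}
\[
\psi(z)=c(-1,z)-c(1,z)
\]
is continuous and strictly increasing, and is finite on $(0,1)$. Whenever $\psi(z)$ is finite,
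\begin{equation}
\label{eqn:affine}
L(s,z)=c(-1,z)-s\,\psi(z).
\end{equation}
In particular $\psi=-H'$ on $(0,1)$. We collect some standard consequences.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(i)] $H$ is continuous on $[0,1]$.
\item[(ii)] $R(s,\cdot)$ is strictly decreasing on $[0,s]$ and strictly increasing on $[s,1]$.
\item[(iii)] $R(s,z)\le(s-z)(\psi(s)-\psi(z))$ for $s\ne z$.
\item[(iv)] For $0<\delta<1$, the function $f_\delta=(1-\delta)f+\delta/2$ ranks exactly as $f$ does, and $\limsup_{\delta\downarrow0}\reg_D^c[f_\delta]\le\reg_D^c[f]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H$ is the infimum of the finite affine functions $L(\cdot,z)$, $z\in(0,1)$. It is therefore concave and upper semicontinuous on $[0,1]$, which gives (i). When $\psi(z)$ and $\psi(z')$ are finite, (\ref{eqn:affine}) gives
\[
R(s,z)-R(s,z')=R(z',z)+(s-z')\big(\psi(z')-\psi(z)\big).
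\]
Taking $z'$ between $z$ and $s$ gives (ii), with the endpoints covered by continuity. Taking $z=s$ gives (iii), which is trivial if a link value is infinite. For (iv), a prediction in $[0,\frac12]$ moves up by at most $\delta/2$ and stays in $[0,\frac12]$. On that interval $c(1,\cdot)$ is decreasing and $c(-1,\cdot)$ is uniformly continuous. The other half is symmetric.
\end{proof}

A loss is \emph{$\lambda$-strongly proper} if $R(s,z)\ge\frac\lambda2(s-z)^2$ for all $s,z$ \cite{Agarwal12}. Our running examples are the following four strongly proper losses, each with $c(-1,z)=c(1,1-z)$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c||c|c|c|c|}
\hline
 & Squared & Spherical & Logistic & Exponential\\
\hline\hline
$c(1,z)$ & $(1-z)^2$ & $1-z/\sqrt{z^2+(1-z)^2}$ & $-\ln z$ & $\sqrt{(1-z)/z}$\\
\hline
$\psi'(z)$ & $2$ & $(z^2+(1-z)^2)^{-3/2}$ & $(z(1-z))^{-1}$ & $\frac12(z(1-z))^{-3/2}$\\
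\hline
\end{tabular}
\end{center}

\subsection{Regret Bounds on a Given Distribution}

Fix $D$ and $c$. For $M>0$ and $\epsilon\ge0$, define
\[
\Lambda(M)=\sup_{f:\X\to[0,1]}\big\{A_D[f]-M\,\reg_D^c[f]\big\},
\qquad
\Gamma(\epsilon)=\inf_{M>0}\big\{\Lambda(M)+M\epsilon\big\}.
\]
Then $\Gamma$ is concave, and $A_D[f]\le\Gamma(\reg_D^c[f])$ for every $f$ of finite regret.

Moreover, $\Gamma$ is the \emph{smallest concave regret bound}. Indeed, let $g:[0,\infty)\to[0,\infty)$ be any concave function with the same property. On $(0,\infty)$ it is the infimum of its affine majorants $a+M\epsilon$ with $M>0$, and each such majorant has $a\ge\Lambda(M)$. Thus $g\ge\Gamma$ on $(0,\infty)$.

For $\theta\in[\frac12,1]$, we say that \emph{$c$ has exponent $\theta$ on $D$} if there is a finite $C$ such that
\[
\reg_D^\rank[f]\le C\big(\reg_D^c[f]\big)^\theta\qquad\text{for all }f:\X\to[0,1].
\]
All exponents in this paper are understood to lie in $[\frac12,1]$.

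%==================================================
\section{Related Work}
\label{sec:related}

\subsection{Results of Cl\'emen\c{c}on and Robbiano (2011) and Agarwal (2012)}

Noise conditions for ranking go back to \cite{Clemencon+08}. The version in \cite{ClemenconRo11} is as follows: $D$ satisfies $\NA(\alpha)$, for $\alpha\in[0,1]$, if there is a constant $C_0$ such that
\[
\P\big(|\eta(X)-\eta(x)|\le r\big)\le C_0r^\alpha\qquad\text{for all }x\in\X,\ r\in[0,1].
\]
For $\alpha<1$, Cl\'emen\c{c}on and Robbiano bound the ranking regret by a multiple of $(\E|f(X)-\eta(X)|^q)^{(1+\alpha)/(q+\alpha)}$. This parallels a comparison inequality for classification \cite{AudibertTs07}, where the better power $1+\alpha$ is available for the error in supremum norm. The case $q=2$ yields the second part of the following result.

\begin{theorem}[\cite{Agarwal12}]
\label{thm:agarwal}
A strongly proper loss has exponent $\frac12$ on every distribution. It has exponent $\frac{1+\alpha}{2+\alpha}$ on every distribution satisfying $\NA(\alpha)$ with $\alpha\in[0,1)$.
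\end{theorem}

For classification, the optimal distribution-free bound is given by the transform of \cite{Bartlett+06}; see \cite{Steinwart07} for a general theory and \cite{Mao+25} for refinements under noise conditions. We know of no earlier result that determines the optimal ranking bound on a given distribution, or that gives a necessary and sufficient condition for an exponent.

\subsection{Pairwise and Pointwise Losses}

Kot{\l}owski et al.\ \cite{Kotlowski+11} bound the pairwise logistic and exponential regrets by balanced pointwise regrets. Unbalanced bounds appear in \cite{GaoZh15,Mao+25}. For the exponential loss, Gao and Zhou \cite{GaoZh15} also prove a square-root bound in the opposite direction, after shifting the scoring function by a constant. Menon and Williamson \cite{MenonWi16} compare the minimizers of the two kinds of risk.

Agarwal \cite{Agarwal12} closes by asking which distributions favor the pairwise approach and which favor the pointwise one. Theorem~\ref{thm:pairwise} settles this for the logistic and exponential losses at the level of exponents in regret bounds.

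%==================================================
\section{Poolings and Crowded Intervals}
\label{sec:crowding}

For an interval $I\subseteq[0,1]$ with $\nu(I)>0$, let $m_I$ be the mean of $\nu$ conditioned on $I$, and put
\[
G(I)=\iint_{I\times I}(s-s')_+\,d\nu(s)\,d\nu(s'),
\qquad
J(I)=\int_I R(s,m_I)\,d\nu(s)=\nu(I)H(m_I)-\int_IH\,d\nu .
\]
Both are zero if $\nu(I)=0$. Up to normalization, $G(I)$ is the Gini mean difference of $\nu$ on $I$, and $J(I)$ is the Jensen gap of $H$.

\begin{definition}
A \emph{pooling} is a finite family $\I$ of disjoint intervals in $[0,1]$. We write $G(\I)=\sum_{I\in\I}G(I)$ and $J(\I)=\sum_{I\in\I}J(I)$.
\end{definition}

\begin{lemma}
\label{lem:realize}
For every pooling $\I$ and every $M>0$, we have $\Lambda(M)\ge G(\I)-MJ(\I)$.
\end{lemma}

\begin{proof}
Discard the intervals with $G(I)=0$, which also have $J(I)=0$. The remaining ones have $m_I\in(0,1)$. For small $\delta>0$, set $f(x)=m_I-\delta(\eta(x)-m_I)$ if $\eta(x)\in I\in\I$, and $f(x)=\eta(x)$ otherwise. This function reverses the order within each interval, so $A_D[f]\ge G(\I)$. As $\delta\downarrow0$, its $c$-regret tends to $J(\I)$.
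\end{proof}

The next definition singles out intervals on which $G$ is large compared with $J$.

\begin{definition}
For $t>0$, an interval $[a,b]\subseteq[0,1]$ with $a<b$ is \emph{$t$-crowded} if
\[
\psi(b)-\psi(a)<t\,\nu([a,b]).
\]
The \emph{crowding function} of $\nu$ with respect to $c$ is
\[
K(t)=\iint_{a<b}(b-a)\,\1\big([a,b]\text{ is $t$-crowded}\big)\,d\nu(a)\,d\nu(b).
\]
\end{definition}

The function $K$ is bounded and nondecreasing. We now show that it controls $\Lambda$ from both sides. The lower bound uses the classical covering argument for intervals on the line.

\begin{lemma}
\label{lem:lower}
Let $t>0$. For every $K'<K(t)$ there is a pooling $\I$ consisting of $2t$-crowded intervals with $G(\I)\ge K'$. Moreover,
\[
\Lambda\Big(\frac1{4t}\Big)\ge\frac12K(t).
\]
\end{lemma}

\begin{proof}
By continuity of $\psi$, every $t$-crowded interval lies in a $t$-crowded interval with rational endpoints. There are countably many of the latter. We can therefore choose finitely many of them so that the pairs $(a,b)$ contained in a chosen interval contribute at least $K'$ to $K(t)$. Let $\I$ consist of the connected components of their union. Then $G(\I)\ge K'$.

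Let $I=[a,b]\in\I$. A minimal family of chosen intervals that covers $I$ covers no point more than twice. Summing the crowding inequalities over this family gives $\psi(b)-\psi(a)<2t\,\nu(I)$.

For the last claim, let $d=\int_I(s-m_I)_+\,d\nu=\int_I(m_I-s)_+\,d\nu$. By Lemma~\ref{lem:basic}(iii),
\[
J(I)\le d\,\big(\psi(b)-\psi(m_I)\big)+d\,\big(\psi(m_I)-\psi(a)\big)\le 2t\,\nu(I)\,d.
\]
Jensen's inequality gives $G(I)\ge\nu(I)\,d$. Hence $J(\I)\le2t\,G(\I)$, and Lemma~\ref{lem:realize} gives $\Lambda(1/(4t))\ge G(\I)/2\ge K'/2$.
\end{proof}

For the upper bound we need the curvature of $H$ on an interval not to be concentrated at its ends. We measure this by the midpoint Jensen gap
\[
\Delta(a,b)=2H\Big(\frac{a+b}2\Big)-H(a)-H(b),
\]
which also underlies the moduli of convexity in \cite{Bao23}.

\begin{definition}
The loss $c$ is \emph{tame}, with constant $\kappa\in(0,1]$, if
\[
\Delta(a,b)\ge\kappa\,(b-a)\min\{1,\psi(b)-\psi(a)\}\qquad\text{for all }0\le a<b\le1.
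\]
\end{definition}

All four running examples are tame; see Appendix~\ref{app:tame}.

\begin{lemma}
\label{lem:upper}
If $c$ is tame with constant $\kappa$, then for all $t\in(0,1]$ and $f:\X\to[0,1]$,
\[
\bar A_D[f]\le K(t)+\frac4{\kappa t}\,\reg_D^c[f].
\]
\end{lemma}

\begin{proof}
Write $r(x)=R(\eta(x),f(x))$. The pairs that contribute to $\bar A_D[f]$ have $b:=\eta(x)>\eta(x')=:a$ and $f(x)\le f(x')$. Those for which $[a,b]$ is $t$-crowded contribute at most $K(t)$.

Consider any other contributing pair, and let $z$ be the point of $[a,b]$ nearest to $f(x)$. Either $z=b$ or $f(x)\le z\le b$. Likewise, either $z=a$ or $a\le z\le f(x')$. By Lemma~\ref{lem:basic}(ii),
\[
r(x)+r(x')\ \ge\ R(b,z)+R(a,z)\ \ge\ \Delta(a,b)\ \ge\ \kappa t\,(b-a)\,\nu([a,b]).
\]
The last step uses tameness, $t\le1$, and the fact that $[a,b]$ is not $t$-crowded. Thus $(b-a)\nu([a,b])$ is at most $2r(x)/(\kappa t)$ or at most $2r(x')/(\kappa t)$.

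Fix $x$, put $\zeta=2r(x)/(\kappa t)$, and let $S=\{a<b:(b-a)\nu([a,b])\le\zeta\}$. This set is empty or an interval with right endpoint $b$. For every $a_0\in S$,
\[
\int_{[a_0,b)}(b-a)\,d\nu(a)\le(b-a_0)\,\nu([a_0,b])\le\zeta,
\]
so $\int_S(b-a)\,d\nu(a)\le\zeta$. Integrating over $x$, the pairs satisfying the first alternative contribute at most $2\,\reg_D^c[f]/(\kappa t)$. The second alternative is handled in the same way, with $x'$ fixed.
\end{proof}

%==================================================
\section{Optimal Regret Bounds}
\label{sec:bounds}

\subsection{Main Results}

Our first result says that the functions in Lemma~\ref{lem:realize} are the worst ones. It requires neither tameness nor strong properness.

\begin{theorem}
\label{thm:exact}
For every distribution $D$ and every $M>0$,
\[
\Lambda(M)=\sup_{\I}\big\{G(\I)-MJ(\I)\big\},
\]
where $\I$ ranges over all poolings. Hence the smallest concave regret bound is
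\[
\Gamma(\epsilon)=\inf_{M>0}\ \sup_\I\ \big\{G(\I)+M(\epsilon-J(\I))\big\}.
\]
In particular, the linear bound $A_D[f]\le M\,\reg_D^c[f]$ holds for all $f$ if and only if $G(I)\le MJ(I)$ for all intervals $I$.
\end{theorem}

It is classical that a partition minimizing a concave impurity can be taken to consist of intervals of class probabilities \cite{Burshtein+92}. Here the objective also rewards misranking, which favors partitions that are out of order. The proof shows that if two adjacent groups are not worth merging, then any disorder between them costs more than it gains.

\begin{proof}
By Lemma~\ref{lem:realize}, it suffices to bound $\bar A_D[f]-M\,\reg_D^c[f]$ by the supremum over poolings, for every $f$ of finite regret.

\medskip\noindent\emph{Step 1: a finite problem.}
Suppose first that $\eta(X)$ takes finitely many values $s_i$, with masses $\nu_i>0$, and that $f$ takes $N$ values. An \emph{arrangement} consists of levels $0\le z_1\le\dots\le z_N\le1$ and masses $\pi_{ij}\ge0$ with $\sum_j\pi_{ij}=\nu_i$. We think of $\pi_{ij}$ as the mass of the value $s_i$ placed in group $j$. Put
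\[
U=\sum_{j\le j'}\sum_{i,i'}\pi_{ij}\pi_{i'j'}(s_i-s_{i'})_+,\qquad
V=\sum_{i,j}\pi_{ij}R(s_i,z_j),\qquad \Phi=U-MV.
\]
The level sets of $f$ give an arrangement with $\Phi=\bar A_D[f]-M\,\reg_D^c[f]$.

The set of arrangements is compact and $\Phi$ is upper semicontinuous. Choose a maximizer with the fewest nonempty groups. Empty groups can be moved to the end and given level $1$, so we ignore them. Since $(s_i-s_i)_+=0$, the objective is affine in each row $(\pi_{ij})_j$ on the groups which that row occupies. Treating the rows in turn, we may therefore assume that each value $s_i$ lies in a single group.

Merging two adjacent groups of equal level does not decrease $U$ and does not change $V$. By minimality, the levels are distinct. A group with mass $\mu$, mean $m$ and level $z$ contributes to $V$ the amount $\mu R(m,z)$ plus a term independent of $z$. If $z\neq m$, a small move of $z$ toward $m$ would lower $V$, by Lemma~\ref{lem:basic}(ii). Hence every level equals the mean of its group.

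\medskip\noindent\emph{Step 2: merging.}
Let adjacent groups $j$ and $j+1$ have masses $\mu,\mu'$ and means $m<m'$. Merge them at the level $\bar m=(\mu m+\mu'm')/(\mu+\mu')$. This raises $U$ by
\[
\sum_{i,i'}\pi_{i,j+1}\pi_{i'j}(s_i-s_{i'})_+\ \ge\ \mu\mu'(m'-m).
\]
By Lemma~\ref{lem:basic}(iii), it raises $V$ by
\[
\mu R(m,\bar m)+\mu'R(m',\bar m)\ \le\ \frac{\mu\mu'(m'-m)}{\mu+\mu'}\big(\psi(m')-\psi(m)\big).
\]
By minimality, merging must strictly lower $\Phi$. Therefore
\begin{equation}
\label{eqn:nomerge}
M\big(\psi(m')-\psi(m)\big)>\mu+\mu'.
\end{equation}

\medskip\noindent\emph{Step 3: exchanging.}
Suppose that group $j$ contains a value $s$ and group $j+1$ contains a value $s'<s$. Then $0<m<m'<1$. Exchange a small mass $\delta>0$ of these two values between the groups, keeping the levels fixed. By (\ref{eqn:affine}), $V$ falls by
\[
\delta(s-s')\big(\psi(m')-\psi(m)\big).
\]
To find the change in $U$, let $h_k(u)$ and $l_k(u)$ be the masses in group $k$ of the values greater than $u$ and at most $u$, respectively. Then
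\[
U=\int_0^1\sum_{k\le k'}h_k(u)\,l_{k'}(u)\,du.
\]
The exchange affects only $u\in[s',s)$. It preserves $h_j+h_{j+1}$ and $l_j+l_{j+1}$, and hence the sum of the terms that involve any other group. The remaining terms add up to
\[
(h_j+h_{j+1})(l_j+l_{j+1})-h_{j+1}l_j.
\]
Both $h_{j+1}$ and $l_j$ rise by $\delta$, so this expression falls by $\delta(h_{j+1}+l_j+\delta)\le\delta(\mu'+\mu)$. Thus $U$ falls by at most $\delta(s-s')(\mu+\mu')$. By (\ref{eqn:nomerge}), $\Phi$ strictly increases, which is a contradiction.

The groups are therefore consecutive blocks of values, in increasing order. The terms of $U$ with $j<j'$ vanish, and the maximum of $\Phi$ equals $G(\I)-MJ(\I)$ for the pooling $\I$ formed by these blocks.

\medskip\noindent\emph{Step 4: the general case.}
Replace $f$ by the function $f_\delta$ of Lemma~\ref{lem:basic}(iv), and round it monotonically to a fine grid in $[\delta/2,1-\delta/2]$. This does not decrease $\bar A_D[f]$, and it increases the $c$-regret by an arbitrarily small amount. We may thus assume that $f$ takes finitely many values, all in $(0,1)$.

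Partition $[0,1]$ into $k$ intervals of length $1/k$, called cells. Let $\eta_k(x)$ be the mean of $\nu$ on the cell containing $\eta(x)$, so that $|\eta_k-\eta|\le1/k$ almost surely. Replacing $\eta$ by $\eta_k$ changes $\bar A_D[f]$ by at most $2/k$. It changes $\reg_D^c[f]$ by $o(1)$ as $k\to\infty$, because $H$ is uniformly continuous.

Apply Steps 1--3 to $\eta_k$. The resulting blocks correspond to disjoint unions of consecutive cells. These form a pooling for $\nu$ with the same masses and means. Passing to this pooling changes the total $G$ by at most $2/k$, and the total $J$ by at most $\sup_{|s-s'|\le1/k}|H(s)-H(s')|$. Letting $k\to\infty$ completes the proof.
\end{proof}

To read off exponents, it is easier to use the crowding function than to optimize over poolings.

\medskip\noindent
\textbf{Low-Crowding Condition $\LC_c(\theta)$.}
\emph{For $\theta\in[\frac12,1)$, the law $\nu$ satisfies $\LC_c(\theta)$ if
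\[
K(t)=O\big(t^{\theta/(1-\theta)}\big)\qquad\text{as }t\downarrow0.
\]
It satisfies $\LC_c(1)$ if $K(t)=0$ for some $t>0$.}

\begin{theorem}
\label{thm:exponent}
Let $c$ be tame with constant $\kappa$, and put $\Psi(\epsilon)=\inf_{0<t\le1}\{K(t)+\epsilon/t\}$. Then
\[
\Gamma(\epsilon)\le\frac4\kappa\,\Psi(\epsilon)\quad\text{for all }\epsilon\ge0,
\qquad
\Gamma(\epsilon)\ge\frac14\,\Psi(\epsilon)\quad\text{for }0\le\epsilon\le K(1).
\]
For every $\theta\in[\frac12,1]$, the loss $c$ has exponent $\theta$ on $D$ if and only if $\nu$ satisfies $\LC_c(\theta)$. The constant in the bound depends on $D$ only through $\nu$.
\end{theorem}

\begin{proof}
The upper bound on $\Gamma$ is Lemma~\ref{lem:upper}. By Lemma~\ref{lem:lower},
\[
\Gamma(\epsilon)\ge\inf_{t>0}\Big\{\frac{K(t)}2+\frac{\epsilon}{4t}\Big\}.
\]
For $t\le1$ the expression in braces is at least $\Psi(\epsilon)/4$. For $t>1$ and $\epsilon\le K(1)$, it is at least $K(1)/2\ge(K(1)+\epsilon)/4\ge\Psi(\epsilon)/4$.

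Suppose that $c$ has exponent $\theta$. Then $\Lambda(M)\le\sup_{\epsilon\ge0}(C\epsilon^\theta-M\epsilon)$ for some $C$. This is $O(M^{-\theta/(1-\theta)})$ if $\theta<1$, and it is zero for $M\ge C$ if $\theta=1$. Lemma~\ref{lem:lower} now gives $\LC_c(\theta)$.

Conversely, assume $\LC_c(\theta)$ and let $\epsilon=\reg_D^c[f]$. The cases $\epsilon=0$ and $\epsilon>1$ are trivial. Otherwise apply Lemma~\ref{lem:upper}, with $t=\epsilon^{1-\theta}$ if $\theta<1$, and with a fixed $t\le1$ such that $K(t)=0$ if $\theta=1$.
\end{proof}

As a first application, the low-noise exponent in Theorem~\ref{thm:agarwal} can be raised for every $\alpha>0$. Example~\ref{ex:cantor} below shows that the new exponent is optimal.

\begin{corollary}
\label{cor:NA}
If $D$ satisfies $\NA(\alpha)$ with $\alpha\in[0,1]$, then every strongly proper loss has exponent $(1+\alpha)/2$ on $D$.
\end{corollary}

\begin{proof}
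A strongly proper regret dominates a multiple of the squared regret, so it suffices to treat the squared loss. For almost every $t$-crowded pair we have $2(b-a)<C_0t(b-a)^\alpha$. If $\alpha=1$, this is impossible for $t\le2/C_0$. If $\alpha<1$, it forces $b-a<r:=(C_0t/2)^{1/(1-\alpha)}$. For small $t$ we then get $K(t)\le C_0r^{1+\alpha}=O(t^{(1+\alpha)/(1-\alpha)})$.
\end{proof}

\subsection{Examples}

Table~\ref{tab:examples} summarizes the examples. We write $\asymp$ for equality up to constant factors. If $\nu$ is supported in a compact subset of $(0,1)$, then the four canonical links have comparable increments on the support, and the four losses have the same exponents.

\begin{table}[t]
\caption{Optimal exponents in $[\frac12,1]$. In the last three rows $\alpha\in(0,1)$.}
\label{tab:examples}
\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|c|c|}
\hline
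\textbf{Law of $\eta(X)$} & Best $\NA$ & Theorem~\ref{thm:agarwal} & Squared, spherical & Logistic, exponential\\
\hline\hline
Finitely many values & $\NA(0)$ & $\frac12$ & $1$ & $1$\\
\hline
Atom next to a density & $\NA(0)$ & $\frac12$ & $\frac23$ & $\frac23$\\
\hline
Power singularity at $\frac14$ & $\NA(\alpha)$ & $\frac{1+\alpha}{2+\alpha}$ & $\frac{1+2\alpha}{2+\alpha}$ & $\frac{1+2\alpha}{2+\alpha}$\\
\hline
Power singularity at $0$ & $\NA(\alpha)$ & $\frac{1+\alpha}{2+\alpha}$ & $\frac{1+2\alpha}{2+\alpha}$ & $1$\\
\hline
Cantor measure & $\NA(\alpha)$ & $\frac{1+\alpha}{2+\alpha}$ & $\frac{1+\alpha}2$ & $\frac{1+\alpha}2$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{example}[Linear bounds]
\label{ex:linear}
If $\nu$ has finite support, or if $\psi(\eta(X))$ has a bounded density, then $K(t)=0$ for small $t$. A tame loss then admits a linear bound, and Theorem~\ref{thm:exact} gives the best constant. For instance, with uniform $\nu$ and the squared loss, an interval of length $r$ has $G=r^3/6$ and $J=r^3/12$. Hence
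\[
\reg_D^\rank[f]\le8\,\E\big[(f(X)-\eta(X))^2\big],
\]
and the constant $8$ cannot be lowered.
\end{example}

\begin{example}[An atom next to a density]
\label{ex:atom}
Let $\nu$ put mass $\frac12$ at the point $\frac14$ and spread the rest uniformly over $[\frac14,\frac34]$. For small $t$, the crowded pairs in the support are those with $a=\frac14$ and with $b-a$ below a threshold of order $t$. Thus $K(t)\asymp t^2$, and the optimal exponent is $\frac23$ for all four losses.
\end{example}

\begin{example}[A power singularity]
Let $X$ be uniform on $[0,1]$ and $\eta(x)=s_0+\frac12x^{1/\alpha}$, where $\alpha\in(0,1)$ and $s_0\in\{0,\frac14\}$. For $0\le a<b\le\frac12$,
\[
\frac{\nu([s_0+a,s_0+b])}{b-a}=2^\alpha\,\frac{b^\alpha-a^\alpha}{b-a}\in\big[\alpha2^\alpha b^{\alpha-1},\,2^\alpha b^{\alpha-1}\big].
\]
Put $r=t^{1/(1-\alpha)}$. For the squared loss, this interval is $t$-crowded when $b/r$ is below one positive constant, and is not $t$-crowded when $b/r$ is above another. Hence $K(t)\asymp r^{1+2\alpha}$, and the optimal exponent is $(1+2\alpha)/(2+\alpha)$. The same holds for the spherical loss, and for all four losses if $s_0=\frac14$.

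If $s_0=0$, the density of $\nu$ at $s$ is at most $1/s$. This is at most $\psi'(s)$ for the logistic and exponential losses, so they admit linear bounds by Example~\ref{ex:linear}.
\end{example}

\subsection{Computing the Exponent from the Dimensions of $\nu$}

For laws without atoms, the optimal exponent can be expressed through a standard quantity of fractal geometry (see \cite{Falconer97}). Let $\mathcal D_k$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-k}$, and define
\[
S_k(q)=\sum_{I\in\mathcal D_k}\nu(I)^q,\qquad \tau(q)=\liminf_{k\to\infty}\frac{-\log_2S_k(q)}{k}.
\]
The ratio $\tau(q)/(q-1)$ is the lower R\'enyi dimension of $\nu$ of order $q$.

\begin{theorem}
\label{thm:renyi}
Suppose that $\nu$ has no atoms, and let $q^*=\sup\{q\ge3:\tau(q)\ge q-3\}$. The supremum of the exponents of the squared loss on $D$ is
\[
\frac{q^*-2}{q^*-1},
\]
interpreted as $1$ if $q^*=\infty$.
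\end{theorem}

The proof is in Appendix~\ref{app:renyi}. Assumption $\NA(\alpha)$ concerns the dimension of order $\infty$, which sees only the heaviest interval at each scale. The exponent also depends on how many heavy intervals there are.

\begin{example}[A Cantor measure]
\label{ex:cantor}
Let $\nu$ be the uniform measure on a self-similar Cantor set of dimension $\alpha\in(0,1)$ in $[\frac14,\frac34]$. Each interval of $\mathcal D_k$ has mass $O(2^{-k\alpha})$, and $O(2^{k\alpha})$ of them have positive mass. Hence $\NA(\alpha)$ holds and $\tau(q)=\alpha(q-1)$ for $q>1$. This gives $q^*=(3-\alpha)/(1-\alpha)$, so the exponent $(1+\alpha)/2$ of Corollary~\ref{cor:NA} is optimal for all four losses.
\end{example}

%==================================================
\section{Pairwise Losses and Learning Rates}
\label{sec:further}

\subsection{Pairwise Losses}

Let $\phi(u)=\ln(1+e^{-u})$ with link $\chi(z)=\ln\frac z{1-z}$, or let $\phi(u)=e^{-u}$ with link $\chi(z)=\frac12\ln\frac z{1-z}$. Then $c(y,z)=\phi(y\chi(z))$ is the logistic or the exponential loss, respectively. For $f:\X\to\R$, write $\reg_D^\phi[f]=\reg_D^c[\chi^{-1}\circ f]$. The pairwise regret used in \cite{Kotlowski+11,Agarwal12} is
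\[
\reg_D^{\phi,\pair}[f]=\frac1{2p(1-p)}\,\E\Big[\rho\big(\eta(X),\eta(X'),f(X)-f(X')\big)\Big],
\]
where $\rho(s,s',u)$ is the excess of $s(1-s')\phi(u)+s'(1-s)\phi(-u)$ over its infimum in $u$.

\begin{theorem}
\label{thm:pairwise}
Let $c$ be the logistic or the exponential loss, and let $\theta\in[\frac12,1]$. There is a finite $C$ such that
\[
\reg_D^\rank[f]\le C\big(\reg_D^{\phi,\pair}[f]\big)^\theta\qquad\text{for all }f:\X\to\R
\]
if and only if $\nu$ satisfies $\LC_c(\theta)$.
\end{theorem}

\begin{proof}
\emph{Necessity.} We first show that
\begin{equation}
\label{eqn:pair-upper}
\reg_D^{\phi,\pair}[f]\le\frac{\reg_D^\phi[f]}{p(1-p)}\qquad\text{whenever }\reg_D^\phi[f]\le1.
\end{equation}
Inequalities of this kind are known \cite{Kotlowski+11,GaoZh15,Mao+25}; we give the short argument.

For the logistic loss, the sum of the conditional regrets at $x$ and $x'$ is the Kullback--Leibler divergence between the true and predicted laws of the two labels. The quantity $\rho$ is the probability that the labels differ, multiplied by the divergence between these laws conditioned on that event. By the chain rule, $\rho$ is at most the sum, which gives (\ref{eqn:pair-upper}).

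For the exponential loss, let $e_f$ be the pointwise risk of $f$, and let $e_*=2\,\E\sqrt{\eta(1-\eta)}\le1$ be the Bayes risk. Then
\[
p(1-p)\,\reg_D^{\phi,\pair}[f]=\E[\eta e^{-f}]\;\E[(1-\eta)e^f]-\frac{e_*^2}4\le\frac{e_f^2-e_*^2}4\le\frac34\,\reg_D^\phi[f].
\]

By (\ref{eqn:pair-upper}), a pairwise bound with exponent $\theta$ implies a pointwise one for all estimates with values in $(0,1)$. Lemma~\ref{lem:basic}(iv) extends it to values in $[0,1]$, and Theorem~\ref{thm:exponent} gives $\LC_c(\theta)$.

\medskip\noindent\emph{Sufficiency.} We claim that for $s\in[0,1]$ and $s',z\in(0,1)$,
\begin{equation}
\label{eqn:anchor}
\rho\big(s,s',\chi(z)-\chi(s')\big)\ge s'(1-s')\,R(s,z).
\end{equation}
For the exponential loss, the left side equals $\sqrt{s'(1-s')}\,R(s,z)$. For the logistic loss and $s\in(0,1)$, both sides vanish at $z=s$, and their derivatives in $z$ are
\[
\frac{s'(1-s')(z-s)}{z(1-z)}\cdot\frac1{z(1-s')+s'(1-z)}
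\qquad\text{and}\qquad
\frac{s'(1-s')(z-s)}{z(1-z)}.
\]
Since $z(1-s')+s'(1-z)\le1$, integrating from $s$ to $z$ gives (\ref{eqn:anchor}). The cases $s\in\{0,1\}$ follow by continuity.

Fix $x'$ with $s'=\eta(x')\in(0,1)$, and apply (\ref{eqn:anchor}) with $\chi(z)=f(x)-f(x')+\chi(s')$. Integrating over $x$ and then over $x'$ gives
\[
2p(1-p)\,\reg_D^{\phi,\pair}[f]\ \ge\ \E[\eta(1-\eta)]\ \inf_{b\in\R}\reg_D^\phi[f+b].
\]
Every $f+b$ ranks as $f$ does. If $\E[\eta(1-\eta)]>0$, the required bound therefore follows from Theorem~\ref{thm:exponent}. Otherwise $\eta\in\{0,1\}$ almost surely, and the Bayes ranking and pairwise risks vanish. In that case $\reg_D^\rank[f]\le\min\{1,\reg_D^{\phi,\pair}[f]/\phi(0)\}$, which gives every exponent.
\end{proof}

\subsection{Learning Rates}

A poor exponent could be a weakness of the surrogate analysis that some other algorithm avoids. We now show that for the logistic loss and laws without atoms this does not happen, in the following minimax sense.

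A \emph{$\nu$-model of size $N$} is a list of distributions $D_1,\dots,D_N$ on a common space $\X\times\{\pm1\}$, with a common marginal on $\X$, under each of which the class probability has law $\nu$. Define
\[
\mathfrak M_\nu(n,N)=\sup_{\text{$\nu$-models of size }N}\ \inf_{\hat f}\ \max_{j\le N}\ \E_{D_j^n}\big[\reg_{D_j}^\rank[\hat f\,]\big].
\]
Here $\hat f$ ranges over all algorithms that know the model and see $n$ independent examples.

\begin{theorem}
\label{thm:rates}
Suppose that $\nu$ has no atoms, and let $\theta\in(\frac12,1]$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\nu$ satisfies $\LC_c(\theta)$ for the logistic loss $c$.
\item[(b)] There is a finite $C$ such that $\mathfrak M_\nu(n,N)\le C\big(\frac{\ln N}{n}\big)^\theta$ for all $n\ge1$ and $N\ge2$.
\item[(c)] $\mathfrak M_\nu(n,2)=O(n^{-\theta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a)$\Rightarrow$(b), use the progressive mixture rule. It starts from the uniform prior on the model and averages the posterior predictive probabilities obtained after $0,1,\dots,n$ examples. Under every $D_j$, its expected logistic regret is at most $(\ln N)/(n+1)$ \cite{YangBa99,Catoni04}. Theorem~\ref{thm:exponent} and Jensen's inequality give (b). Clearly (b) implies (c).

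Now assume (c). Here $\psi(s)=\ln\frac s{1-s}$. Fix $t\le\frac12$ and a pooling $\I$ of $2t$-crowded intervals. By Lemma~\ref{lem:lower}, it suffices to bound $G(\I)$ uniformly over such poolings.

For $I\in\I$, let $v_I=\max_{s\in I}s(1-s)$. The interval $\psi(I)$ has length less than $2t\nu(I)\le1$, and $\ln(s(1-s))$ is $1$-Lipschitz as a function of $\psi(s)$. Since $ds=s(1-s)\,d\psi$, we obtain
\begin{equation}
\label{eqn:comparable}
\frac{v_I}e\big(\psi(b)-\psi(a)\big)\le b-a\le v_I\big(\psi(b)-\psi(a)\big)\qquad\text{for }a<b\text{ in }I.
\end{equation}

\medskip\noindent\emph{Step 1: two separated sets in each interval.}
Let $\gamma_j=1/(8(j+1)^2)$ for $j\ge0$, so that $\sum_j2\gamma_j<\frac12$. Fix $I\in\I$, and measure mass on the real line by the image of $\nu|_I$ under $\psi$. Let $W_0$ be a closed interval of length $2t\nu(I)$ containing $\psi(I)$.

Given $W_j$, cut it into four equal quarters, and call a quarter heavy if its mass is at least $\gamma_j\nu(I)$. If two nonadjacent quarters are heavy, stop. Otherwise let $W_{j+1}$ be a union of two adjacent quarters that includes all the heavy ones. This step loses mass at most $2\gamma_j\nu(I)$. If the process never stopped, the $W_j$ would shrink to a point of mass at least $\nu(I)/2$. Since $\nu$ has no atoms, it stops at some index $j=j(I)$.

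Taking subsets of the two heavy quarters, we obtain $E_I,F_I\subseteq I$, each of $\nu$-measure $\mu_I:=\gamma_j\nu(I)$, such that
\begin{equation}
\label{eqn:separated}
\frac{\omega_I}4\le\psi(b)-\psi(a)\le\omega_I\quad\text{for }a\in E_I,\ b\in F_I,
\qquad\text{where }\omega_I:=2^{1-j}t\,\nu(I).
\end{equation}

\medskip\noindent\emph{Step 2: Le Cam's two-point method} (see \cite{Tsybakov09}).
Fix $j$ for which $\I_j=\{I\in\I:j(I)=j\}$ is nonempty. Take $\X=[0,1]$ with marginal $\nu$. Let $D_1$ have class probability $\eta_1(x)=x$. Let $D_2$ have a class probability $\eta_2$ that transports $\nu|_{E_I}$ to $\nu|_{F_I}$ and $\nu|_{F_I}$ to $\nu|_{E_I}$ for each $I\in\I_j$, and is the identity elsewhere. Such a map exists because $\nu$ has no atoms, and $D_1,D_2$ form a $\nu$-model.

The two distributions order almost every pair in $E_I\times F_I$ in opposite ways. By (\ref{eqn:A}), (\ref{eqn:comparable}) and (\ref{eqn:separated}), every $f$ satisfies
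\[
A_{D_1}[f]+A_{D_2}[f]\ \ge\ Q:=\frac1{4e}\sum_{I\in\I_j}\mu_I^2v_I\omega_I.
\]
By Lemma~\ref{lem:basic}(iii), the Kullback--Leibler divergence between $D_1$ and $D_2$ is at most
\[
B:=2\sum_{I\in\I_j}\mu_Iv_I\omega_I^2\le\frac14.
\]
Take $n=\lceil1/B\rceil$. Then $nB\le\frac54$, and Pinsker's inequality bounds the total variation distance between $D_1^n$ and $D_2^n$ by $\sqrt{5/8}$. Every algorithm therefore has expected ranking regret at least $\frac12(1-\sqrt{5/8})\,Q$ under one of the two distributions. By (c), $Q\le C_1B^\theta$, where $C_1$ does not depend on $t$, $\I$ or $j$.

\medskip\noindent\emph{Step 3: summing over scales.}
Put $Z_j=\sum_{I\in\I_j}v_I\nu(I)^3$. Then $Q=\gamma_j^2\,2^{1-j}t\,Z_j/(4e)$ and $B=2\gamma_j(2^{1-j}t)^2Z_j$. Step 2 therefore gives
\begin{equation}
\label{eqn:Z}
Z_j^{1-\theta}\le C_2\,\gamma_j^{\theta-2}\,(2^{1-j}t)^{2\theta-1}\qquad\text{whenever }\I_j\ne\emptyset.
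\end{equation}
If $\theta=1$ and $t$ is small enough, (\ref{eqn:Z}) fails for every $j$. Then $\I$ must be empty, and so $K(t)=0$.

If $\theta<1$, raise (\ref{eqn:Z}) to the power $1/(1-\theta)$ and sum over $j$. The series converges because $\theta>\frac12$, so $\sum_jZ_j=O(t^{(2\theta-1)/(1-\theta)})$. By (\ref{eqn:comparable}), $G(I)\le2t\,v_I\nu(I)^3$. Hence $G(\I)\le2t\sum_jZ_j=O(t^{\theta/(1-\theta)})$ uniformly in $\I$, which proves (a).
\end{proof}

The assumption that $\nu$ has no atoms cannot be dropped. Appendix~\ref{app:atoms} shows that the law in Example~\ref{ex:atom} has $\mathfrak M_\nu(n,2)=O(1/n)$, although its optimal exponent is $\frac23$.

%==================================================
\section{Conclusion and Open Questions}
\label{sec:concl}

On each distribution, the smallest concave bound on the ranking regret in terms of a proper regret is determined by pooling intervals of class probabilities. For the usual losses, its order of magnitude is given by the crowding function. This function shows when the choice of proper loss affects the exponent, and it shows that the pairwise logistic and exponential losses have the same exponents as their pointwise forms.

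Three questions remain. First, Theorem~\ref{thm:exact} identifies the concave envelope of the worst ranking regret at a given surrogate regret. We have not determined that function where it lies below its envelope. Second, we do not know what replaces the low-crowding condition in Theorem~\ref{thm:rates} when $\nu$ has atoms. Third, Theorem~\ref{thm:pairwise} compares regret bounds only. Pairwise and pointwise empirical minimizers over a restricted or misspecified class may still behave differently, and that part of the question in \cite{Agarwal12} is not addressed here.

%==================================================
\appendix

\section{Tameness of the Four Losses}
\label{app:tame}

Let $h(u)=u(1-u)$. Each of the four losses satisfies $C_1h^{-\beta}\le\psi'\le C_2h^{-\beta}$ on $(0,1)$, for some positive $C_1,C_2$ and some $\beta\in\{0,1,\frac32\}$. Fix $a<b$ and put $v=h(\frac{a+b}2)$. Since $h$ is concave and nonnegative, $h\le2v$ on $[a,b]$. Therefore
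\begin{equation}
\label{eqn:Delta}
\Delta(a,b)=\int_a^b\min\{u-a,b-u\}\,\psi'(u)\,du\ \ge\ \frac{C_1}4(2v)^{-\beta}(b-a)^2.
\end{equation}

If $b-a\le v$, then $h\ge v/2$ on $[a,b]$, because $h$ is $1$-Lipschitz. Hence $\psi(b)-\psi(a)\le C_2(v/2)^{-\beta}(b-a)$. The same inequality holds for all $a<b$ when $\beta=0$. In these cases (\ref{eqn:Delta}) is at least a constant multiple of $(b-a)(\psi(b)-\psi(a))$.

In the remaining case $b-a>v$ and $\beta\ge1$, so $(b-a)v^{-\beta}\ge1$. Then (\ref{eqn:Delta}) is at least a constant multiple of $b-a$. \qed

\section{Proof of Theorem~\ref{thm:renyi}}
\label{app:renyi}

For $q>3$ and $\theta=(q-2)/(q-1)$, the condition $\LC_c(\theta)$ reads $K(t)=O(t^{q-2})$. We prove that
\begin{equation}
\label{eqn:chain}
\tau(q)>q-3\quad\Longrightarrow\quad K(t)=O(t^{q-2})\quad\Longrightarrow\quad\tau(q)\ge q-3.
\end{equation}
This is enough. Indeed, exponent $\frac12$ always holds. Moreover, $\tau(q)/(q-1)$ is nonincreasing by Jensen's inequality, while $(q-3)/(q-1)$ is strictly increasing, so $\tau(q)>q-3$ for all $q\in(3,q^*)$.

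\medskip\noindent\emph{First implication.}
A $t$-crowded pair has $t\nu([a,b])/(b-a)>1$, so
\[
K(t)\le t^{q-2}\iint_{a<b}\nu([a,b])^{q-2}(b-a)^{3-q}\,d\nu(a)\,d\nu(b).
\]
A pair with $2^{-k-1}<b-a\le2^{-k}$ lies in the union of at most two adjacent intervals of $\mathcal D_k$. Such pairs therefore contribute $O(2^{k(q-3)}S_k(q))$ to the integral. These terms are summable over $k$ when $\tau(q)>q-3$.

\medskip\noindent\emph{Second implication.}
Since $K$ is bounded, we may assume that $K(t)\le Ct^{q-2}$ for all $t>0$. Let $T(t)$ be the integral of $\nu([a,b])$ over the $t$-crowded pairs. A pair that is $2^{-j}t$-crowded but not $2^{-j-1}t$-crowded has $\nu([a,b])\le2^{j+2}(b-a)/t$. As $q>3$,
\[
T(t)\le\sum_{j\ge0}\frac{2^{j+2}}t\,K(2^{-j}t)\le C't^{q-3}\qquad\text{for all }t>0.
\]
Let $m>0$, and let $I\in\mathcal D_k$ have $\nu(I)\ge m$. Since $\nu$ has no atoms, we can cut $I$ into three consecutive intervals of equal mass. For $a$ in the first and $b$ in the last, $\nu([a,b])\ge\nu(I)/3$, and $[a,b]$ is $(7\cdot2^{-k}/m)$-crowded. Thus
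\[
\sum_{I\in\mathcal D_k:\ \nu(I)\ge m}\nu(I)^3\le27\,T(7\cdot2^{-k}/m)\le C''(2^{-k}/m)^{q-3}.
\]
It follows that the intervals with $m\le\nu(I)\le2m$ contribute $O(2^{-k(q-3)})$ to $S_k(q)$. Sum this over $m=2^{-1},\dots,2^{-k}$. The intervals of mass less than $2^{-k}$ contribute at most $2^{-k(q-1)}$. Hence $S_k(q)=O(k\,2^{-k(q-3)})$, which completes the proof of (\ref{eqn:chain}). \qed

\section{The Role of Atoms in Theorem~\ref{thm:rates}}
\label{app:atoms}

Let $\nu$ be as in Example~\ref{ex:atom}, so that $\nu((s,s+r])\le r$ for every $s\ge\frac14$. Take any $\nu$-model with class probabilities $\eta_1,\eta_2$. Put $d=|\eta_1-\eta_2|$ and $B=\E[d(X)^2]$. For $\delta>0$, let $f_1=\eta_1+\delta\eta_2$ and $f_2=\eta_2+\delta\eta_1$.

A pair that contributes to $\bar A_{D_1}[f_j]$ has $\eta_1(x)>\eta_1(x')$ and $\eta_2(x')>\eta_2(x)$. These two gaps add up to at most $d(x)+d(x')$. If $d(x)\ge d(x')$, then the pair has weight at most $2d(x)$, and $\eta_2(x')\in(\eta_2(x),\eta_2(x)+2d(x)]$. Given $x$, this event has probability at most $2d(x)$. If $d(x')>d(x)$, we fix $x'$ and argue in the same way with $\eta_1(x)$. Hence $\bar A_{D_1}[f_j]\le8B$ for both $j$, and likewise $\bar A_{D_2}[f_j]\le8B$. Also, $A_{D_j}[f_j]\to0$ as $\delta\downarrow0$.

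The Hellinger affinity between $D_1$ and $D_2$ is at most $1-B/2$. The likelihood ratio test on $n$ examples therefore selects the wrong index with probability at most $e^{-nB/2}$. Output $f_j$ for the selected index $j$, and let $\delta\downarrow0$. This gives
\[
p(1-p)\,\mathfrak M_\nu(n,2)\le\sup_{B\ge0}8Be^{-nB/2}=O(1/n).\qquad\qed
\]

%==================================================
\end{document}
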